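# A Short Proof of the Regret and Constraint Violation Bounds for Virtual-Queue-Based Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the virtual-queue-based algorithm of Cao, Zhang, and Poor [1] for online convex optimization (OCO) with time-varying constraints is revisited. Its dynamic regret and constraint violation bounds, originally derived through six lemmas, are obtained from a single one-step inequality. The idea is to observe the queue just before the maximum in its update is taken, so that the Lyapunov function becomes a squared Euclidean distance. Telescoping the squared distances gives the regret bound of [1]. Telescoping the distances themselves gives a constraint violation bound that implies that of [1]. The latter bound no longer involves the size or the variation of the losses, and the coefficient of the dual variation drops from 4 to 2. An example shows that this coefficient is optimal.**

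***Index Terms*—Online convex optimization, time-varying constraints, virtual queues, dynamic regret, Fejér monotonicity.**

## I. Introduction

Online convex optimization (OCO) models an agent who must commit to each action before learning its cost [2]. In resource allocation, the constraints are often revealed late as well and can only be met on average. An algorithm is then judged by its regret against a benchmark and by its accumulated constraint violations.

Long-term constraints were studied by Mahdavi *et al.* in [3], and a saddle point method for time-varying constraints and a dynamic benchmark was analyzed by Chen *et al.* in [4]. In [5], Yu and Neely introduced a virtual queue method with an $\mathcal O(1/t)$ rate for static convex programs. Cao, Zhang, and Poor developed its online version in [1]. Their main result, [1, Theorems 1 and 2], bounds the regret and the constraint violations by the temporal variations of the problem, with a stepsize that does not depend on the horizon.

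Related queue updates were later used with varying stepsizes in [6] and with delayed feedback in [7]. More recent works modify the dual update itself [8], [9]. All of these concern other algorithms and other bounds, and we know of no proof of the two theorems of [1] besides the original one. The analyses in [1], [5]–[7] share a template: a list of queue properties is established, the drift of the squared queue length is bounded, and a further argument controls the queue. In [1], this last argument requires a lower bound on the accumulated loss, a summation by parts, a passage to the time at which the queue peaks, and the solution of a quadratic inequality.

In this paper, we show that a change of variable makes those four steps unnecessary, along with most of the preparatory work on the queue. Both theorems follow from one lemma, for the same algorithm, at every horizon, and over the whole stepsize range of [1]. The proof is self-contained. Several of its ingredients are classical, and their sources are given in Remark 2.

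Section II recalls the problem, the algorithm, and the bounds to be proved. Section III contains the proof. Section IV presents an example on tightness, and Section V concludes the paper.

## II. Problem Formulation and the Online Algorithm

In this section, we fix the notation and state the results of [1]. Throughout, $\|\cdot\|$ is the Euclidean norm, and maxima and inequalities between vectors are entrywise.

### A. Problem Formulation

At time $t=0,1,\ldots$, the agent picks $x_t\in\mathbb X\subset\mathbb R^n$ and then observes a loss $f_t:\mathbb X\to\mathbb R$ and a constraint function $g_t:\mathbb X\to\mathbb R^m$. The benchmark is any sequence

$$x_t^*\in\arg\min_{x\in\mathbb X}\{f_t(x)\mid g_t(x)\preceq0\},\tag{1}$$

where each problem is taken to be feasible. For $T\ge1$ and $k=1,\ldots,m$, the performance criteria are

$$\mathtt{Reg}(T)=\sum_{t=0}^{T-1}[f_t(x_t)-f_t(x_t^*)],\qquad \mathtt{Vio}_k(T)=\sum_{t=0}^{T-1}g_{t,k}(x_t).$$

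With $\|\phi\|_\infty=\max_{x\in\mathbb X}\|\phi(x)\|$, the temporal variations are

$$V_x(T)=\sum_{t=0}^{T-1}\|x_{t+1}^*-x_t^*\|,\qquad V_f(T)=\sum_{t=0}^{T-1}\|f_{t+1}-f_t\|_\infty,$$

$$V_g(T)=\sum_{t=1}^{T-1}\|g_t-g_{t-1}\|_\infty^2,\qquad \widetilde V_g(T)=\sum_{t=1}^{T-1}\|g_t-g_{t-1}\|_\infty.$$

### B. Algorithm and Known Bounds

The algorithm of [1] starts from any $x_0\in\mathbb X$, with $Q_0=0$ and $g_{-1}\equiv0$, and iterates

$$x_{t+1}=\arg\min_{x\in\mathbb X}\Big\{f_t(x)+\big(Q_t+g_{t-1}(x_t)\big)^{\mathsf T}g_t(x)+\alpha\|x-x_t\|^2\Big\},\tag{2}$$

$$Q_{t+1}=\max\{-g_t(x_{t+1}),\;Q_t+g_t(x_{t+1})\}.\tag{3}$$

We work under the following hypotheses, all taken from [1].

*Assumption 1:* The set $\mathbb X$ is closed, convex, and contained in the ball of radius $R$ about the origin. All $f_t$ and $g_{t,k}$ are convex and continuous.

*Assumption 2:* Every $g_t$ is $\beta$-Lipschitz, and $\alpha\ge\beta^2>0$.

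*Assumption 3:* $\|f_t\|_\infty\le F$ for all $t$.

*Assumption 4:* Each problem (1) has a dual optimal point with zero duality gap, i.e., a vector $\lambda_t^*\succeq0$ such that

$$f_t(x)+\lambda_t^{*\mathsf T}g_t(x)\ge f_t(x_t^*)\quad\text{for all }x\in\mathbb X.\tag{4}$$

Assumption 4 is not numbered in [1], but it is used there in equations (31)–(35). We need Assumption 3 only for the regret and Assumption 4 only for the constraint violations. Define $V_\lambda(T)=\sum_{t=0}^{T-2}\|\lambda_{t+1}^*-\lambda_t^*\|$ and

$$B(T)=V_g(T)+4\alpha RV_x(T)+\alpha\|x_0-x_0^*\|^2+\|g_0(x_0)\|^2.\tag{5}$$

Assuming also that $\|g_t\|_\infty\le G$ for all $t$, Theorems 1 and 2 of [1] assert that, for all $T\ge1$ and all $k$,

$$\mathtt{Reg}(T)\le B(T)+V_f(T)+F+f_0(x_0),\tag{6}$$

$$\begin{aligned}\mathtt{Vio}_k(T)\le{}&\widetilde V_g(T)+4V_\lambda(T)+2\sqrt{V_f(T)}+\sqrt{2V_g(T)}+\sqrt{8\alpha RV_x(T)}\\&+\sqrt{G^2+4F+2\alpha\|x_0-x_0^*\|^2+2\|g_0(x_0)\|^2}+2\|\lambda_0^*\|+g_{0,k}(x_0).\end{aligned}\tag{7}$$

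## III. Performance Analysis

In this section, we prove (6) and a stronger form of (7). Write $u_t=g_{t-1}(x_t)$, so that $u_0=0$. Let $y_t$ be the queue before the maximum in (3) is taken:

$$y_0=0,\qquad y_{t+1}=Q_t+u_{t+1},\qquad\text{so that}\quad Q_t=\max\{-u_t,y_t\}\ \text{ for all }t\ge0.\tag{8}$$

In particular, the weight $p_t=Q_t+u_t$ in (2) satisfies $p_t\succeq0$.

Fix any $T\ge1$. For $0\le t\le T$ and $\lambda\in\mathbb R^m$, define

$$h_t=\alpha\|x_t-x_t^*\|^2+\sum_{\tau=t}^{T-1}\Big(\|g_\tau(x_\tau)-u_\tau\|^2+4\alpha R\|x_{\tau+1}^*-x_\tau^*\|\Big),$$

$$D_t(\lambda)=\sqrt{\|y_t-\lambda\|^2+2h_t}.$$

Thus, $D_t(\lambda)$ is the distance in $\mathbb R^{m+1}$ from $(\lambda,0)$ to $(y_t,\sqrt{2h_t})$, and so it is 1-Lipschitz in $\lambda$. By (5), we have $\frac12D_0(0)^2=h_0\le B(T)$. The whole analysis rests on the following inequality.

**Lemma 1:** For $0\le t<T$ and every $\lambda\succeq0$,

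$$f_t(x_{t+1})+\lambda^{\mathsf T}g_t(x_{t+1})-f_t(x_t^*)\le\tfrac12D_t(\lambda)^2-\tfrac12D_{t+1}(\lambda)^2.\tag{9}$$

*Proof:* By (8), each entry of $Q_t$ equals the corresponding entry of $y_t$ or of $-u_t$, so $\|Q_t\|^2\le\|y_t\|^2+\|u_t\|^2$. Also, $\lambda^{\mathsf T}Q_t\ge\lambda^{\mathsf T}y_t$. Hence,

$$\|Q_t-\lambda\|^2\le\|y_t-\lambda\|^2+\|u_t\|^2.\tag{10}$$

Expanding the square of $y_{t+1}-\lambda=(Q_t-\lambda)+u_{t+1}$ and using (10), we get

$$\begin{aligned}\tfrac12\|y_{t+1}-\lambda\|^2-\tfrac12\|y_t-\lambda\|^2&\le(Q_t-\lambda)^{\mathsf T}u_{t+1}+\tfrac12\|u_{t+1}\|^2+\tfrac12\|u_t\|^2\\&=(p_t-\lambda)^{\mathsf T}u_{t+1}+\tfrac12\|u_{t+1}-u_t\|^2\\&\overset{(a)}{\le}(p_t-\lambda)^{\mathsf T}u_{t+1}+\alpha\|x_{t+1}-x_t\|^2+\|g_t(x_t)-u_t\|^2.\end{aligned}\tag{11}$$

In (a), we write $u_{t+1}-u_t=[g_t(x_{t+1})-g_t(x_t)]+[g_t(x_t)-u_t]$ and apply $\frac12\|v+w\|^2\le\|v\|^2+\|w\|^2$ and Assumption 2.

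Since $p_t\succeq0$, the objective in (2) is $2\alpha$-strongly convex. Its value at $x_t^*$ therefore exceeds its minimum by at least $\alpha\|x_{t+1}-x_t^*\|^2$ (this standard fact is proved in the Appendix). As $p_t^{\mathsf T}g_t(x_t^*)\le0$, it follows that

$$\begin{aligned}&f_t(x_{t+1})-f_t(x_t^*)+p_t^{\mathsf T}u_{t+1}+\alpha\|x_{t+1}-x_t\|^2\\&\qquad\le\alpha\|x_t-x_t^*\|^2-\alpha\|x_{t+1}-x_t^*\|^2\\&\qquad\overset{(b)}{\le}\alpha\|x_t-x_t^*\|^2-\alpha\|x_{t+1}-x_{t+1}^*\|^2+4\alpha R\|x_{t+1}^*-x_t^*\|\\&\qquad=h_t-h_{t+1}-\|g_t(x_t)-u_t\|^2,\end{aligned}\tag{12}$$

where (b) holds because $\|x_{t+1}-\cdot\,\|^2$ is $4R$-Lipschitz on $\mathbb X$. The sum of (11) and (12) is (9). ∎

The choice $\lambda=0$ gives the first main result.

**Theorem 1 (Regret):** Under Assumptions 1–3, the bound (6) holds for every $T\ge1$. Consequently, $\mathtt{Reg}(T)\le o(T)$ whenever $V_f$, $V_g$, and $V_x$ are $o(T)$.

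*Proof:* Summing (9) with $\lambda=0$ yields

$$\sum_{t=0}^{T-1}[f_t(x_{t+1})-f_t(x_t^*)]\le\tfrac12D_0(0)^2\le B(T).$$

To obtain (6), add to this the inequality

$$\sum_{t=0}^{T-1}[f_t(x_t)-f_t(x_{t+1})]=f_0(x_0)-f_T(x_T)+\sum_{t=0}^{T-1}(f_{t+1}-f_t)(x_{t+1})\le f_0(x_0)+F+V_f(T).\quad\blacksquare$$

The choice $\lambda=\lambda_t^*$ gives the second.

**Theorem 2 (Constraint Violations):** Under Assumptions 1, 2, and 4, for every $T\ge1$ and $k=1,\ldots,m$,

$$\mathtt{Vio}_k(T)\le\widetilde V_g(T)+2V_\lambda(T)+\sqrt{2B(T)}+2\|\lambda_0^*\|+g_{0,k}(x_0).\tag{13}$$

Consequently, (7) holds, and $\mathtt{Vio}_k(T)\le o(T)$ whenever $\widetilde V_g,V_\lambda$ are $o(T)$ and $V_g,V_x$ are $o(T^2)$.

*Proof:* By (4), the left side of (9) is nonnegative at $\lambda=\lambda_t^*$. Thus, $D_{t+1}(\lambda_t^*)\le D_t(\lambda_t^*)$, and the Lipschitz property gives

$$D_{t+1}(\lambda_{t+1}^*)\le D_t(\lambda_t^*)+\|\lambda_{t+1}^*-\lambda_t^*\|.\tag{14}$$

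Summing (14) over $0\le t\le T-2$, we obtain

$$\|y_{T-1}-\lambda_{T-1}^*\|\le D_{T-1}(\lambda_{T-1}^*)\le D_0(\lambda_0^*)+V_\lambda(T)\le\sqrt{2B(T)}+\|\lambda_0^*\|+V_\lambda(T).\tag{15}$$

By (8), $u_{t+1}\preceq y_{t+1}-y_t$, so $\sum_{t=1}^{T-1}u_t\preceq y_{T-1}$. Since $g_{t,k}(x_t)\le u_{t,k}+\|g_t-g_{t-1}\|_\infty$, it follows that

$$\mathtt{Vio}_k(T)\le g_{0,k}(x_0)+\widetilde V_g(T)+\|y_{T-1}\|.$$

Together with (15) and $\|\lambda_{T-1}^*\|\le\|\lambda_0^*\|+V_\lambda(T)$, this proves (13). Finally,

$$\sqrt{2B(T)}\le\sqrt{2V_g(T)}+\sqrt{8\alpha RV_x(T)}+\sqrt{2\alpha\|x_0-x_0^*\|^2+2\|g_0(x_0)\|^2},$$

so (13) implies (7) term by term. ∎

The proof is now complete. Two remarks relate it to earlier work.

*Remark 1:* We compare the argument with that of [1]. The queue term that telescopes in [1, Lemma 3] is $\frac12(\|Q_t\|^2-\|u_t\|^2)$. Its negative part has to be repaired twice, by showing $\|Q_t\|\ge\|u_t\|$ for the regret and by assuming $\|u_t\|\le G$ for the violations. Here, (10) absorbs that part into the plain square $\|y_t-\lambda\|^2$. It replaces the induction and case analyses of [1, Lemmas 1 and 2], and the proof does not even use $Q_t\succeq0$. Moreover, in [1] duality is combined with the drift bound only after both have been summed over time. This produces the sum $\sum_t\lambda_t^{*\mathsf T}(Q_{t+1}-Q_t)$, and [1, Lemma 6, (33)–(53)] is needed to extract a queue bound from it. Here, duality is used within a single step, where a square root can be taken, and that lemma reduces to the triangle inequality (14). The losses cancel in the same step, which is why $V_f$ and $F$ are absent from (13).

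*Remark 2:* The strong convexity step in (12) and the cancellation of the Lipschitz term against the proximal term are due to Yu and Neely [5]. Steps (a) and (b) and the index shifts in the two theorems follow [1], and path length estimates such as (b) go back to [2]. It is noted in [6] that the weight $p_t$ is a positive part. In our variables, the queue update reads

$$p_t=\max\{y_t+u_t,0\},\qquad y_{t+1}=p_t+u_{t+1}-u_t.$$

This is the optimistic gradient recursion in the form given in [10, Sec. 3] and [11, Algorithm 3.1], a single-call version of Tseng's method [12] also known as forward-reflected-backward splitting [13]. The first two lines of (11) are a version of the usual estimate for such methods. Extrapolation in only one variable of a saddle point problem appears in [14], [15]. Adding the remaining errors to a squared distance, as in $h_t$, is a standard device for quasi-Fejér sequences [16], and following a moving saddle point by the triangle inequality is common in tracking analyses such as [17]. The contribution here is to identify $y_t$ as the variable in which these tools apply to (2)–(3), together with the resulting proof and the bound (13).

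## IV. Tightness of the Constraint Violation Bound

In this section, which is not needed for the proofs above, we show by a scalar example that (13) can be asymptotically attained.

**Proposition 1:** The coefficient of $V_\lambda(T)$ in (13), or in (7), cannot be replaced by any constant smaller than 2.

*Proof:* For an integer $N\ge4$, let $\theta=\pi/N$, $s=\sin\theta$, and $c=\cos\theta$. Take

$$\mathbb X=[-s,s],\quad g_t(x)=x\ \ (t\ge0),\quad f_0=0,\quad f_t(x)=-x\ \ (t\ge1),\quad x_0=0,\quad\alpha=\frac1{2s^2}.$$

All assumptions hold with $\beta=1$, $R=F=G=s$, $x_t^*=0$, $\lambda_0^*=0$, and $\lambda_t^*=1$ for $t\ge1$. At $T=N+2$, we have $V_\lambda(T)=1$, $V_f(T)=s$, and $B(T)=\widetilde V_g(T)=0$. Hence, apart from the $V_\lambda$ term, all terms of (13) vanish and all terms of (7) tend to zero as $N\to\infty$.

We claim that

$$x_{j+1}=sc^{j-1}\sin j\theta,\qquad Q_{j+1}=1-c^j\cos j\theta,\qquad 0\le j\le N.\tag{16}$$

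For $j=0$, this says $x_1=Q_1=0$, which is immediate. Suppose that (16) holds for some $j<N$. The unconstrained minimizer in (2) at time $j+1$ is

$$c^2x_{j+1}+s^2(1-Q_{j+1})=sc^j\sin\big((j+1)\theta\big).$$

It lies in $[0,s]$ and therefore equals $x_{j+2}$. As $Q_{j+1}$ and $x_{j+2}$ are nonnegative, (3) gives

$$Q_{j+2}=Q_{j+1}+x_{j+2}=1-c^{j+1}\cos\big((j+1)\theta\big),$$

where we use $\cos j\theta=c\cos((j+1)\theta)+s\sin((j+1)\theta)$. This proves (16) and shows that

$$\mathtt{Vio}_1(N+2)=\sum_{t=0}^{N+1}x_t=Q_{N+1}=1+\cos^N(\pi/N),$$

which tends to 2 as $N\to\infty$. ∎

## V. Conclusion

We have derived both performance guarantees of the algorithm of [1] from one inequality for a Euclidean distance. Testing it at the origin gives the regret bound, and testing it at the dual optimal points gives the constraint violation bound. The second bound is stronger than the original one, and its coefficient of the dual variation cannot be improved.

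## Appendix: The Strong Convexity Inequality

Let $\phi$ be the objective in (2), which is a convex function plus $\alpha\|\cdot-x_t\|^2$, and let $z=x_{t+1}$ be its minimizer over $\mathbb X$. For $x\in\mathbb X$ and $0<\varepsilon<1$,

$$\phi(z)\le\phi\big((1-\varepsilon)z+\varepsilon x\big)\le(1-\varepsilon)\phi(z)+\varepsilon\phi(x)-\alpha\varepsilon(1-\varepsilon)\|x-z\|^2.$$

Subtracting $\phi(z)$, dividing by $\varepsilon$, and letting $\varepsilon\to0$ gives $\phi(x)\ge\phi(z)+\alpha\|x-z\|^2$.
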